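# Private Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) algorithms that fit a bounded convex function, monotone or not, to $n$ labeled points on a $d$-dimensional grid of side $m$. For $d=1$ and Lipschitz losses, Ghazi, Kamath, Kumar and Manurangsi extended their algorithm for isotonic regression to this problem, with excess empirical risk $\tilde O(\log m/\varepsilon n)$. We show how far this bound can be improved and how far it extends. On the line, the numerator can be lowered to $(\log\log m)^2$, but not below $\log\log m$. For $d\ge2$ we determine the optimal pure-DP risk up to constant factors. With $N=\varepsilon n/\log^{d-1}m$ and $2\le N\le m$, it is $\Theta(N^{-1}\log^{3/2}N)$ in the plane and $\Theta(N^{-2/d})$ for $d\ge3$. Thus their bound extends to the plane and no further, and in the plane a logarithmic factor with exponent exactly $3/2$ is unavoidable.

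## 1 Introduction

Convex regression asks for the convex function that best fits a set of labeled points. It goes back to Hildreth [15]. In economics it is often combined with monotonicity, for example to estimate cost and production functions of several inputs [16]. Such data describe individual firms or households, which makes differential privacy [8] a natural requirement.

Ghazi, Kamath, Kumar and Manurangsi [9] initiated the study of DP isotonic regression. On a chain of $m$ points they achieve excess risk $O(\log m\cdot(1+\log^2(\varepsilon n))/\varepsilon n)$, and they show that the factor $\log m$ is needed. They achieve the same error when the output must also be convex [9, Theorem 4], but give no lower bound for that variant. On a $d$-dimensional grid, their bounds for posets show that monotonicity alone costs about $m^{d-1}/\varepsilon n$. We ask what convexity changes. We know of no other bounds specific to private convex regression.

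Let $\mathcal X=\{0,1/m,\dots,1\}^d$, and let $\mathcal C_d$ be the set of convex functions $[0,1]^d\to[0,1]$. For a dataset $D\in(\mathcal X\times[0,1])^n$ and a loss $\ell$, put
$$\mathcal L^{\rm abs}(f;D)=\sum_{(x,y)\in D}\ell(f(x),y),\qquad \mathcal L=\mathcal L^{\rm abs}/n .$$
An algorithm for *convex regression* outputs some $f\in\mathcal C_d$. Its *excess risk* is $\mathcal L(f;D)-\inf_{g\in\mathcal C_d}\mathcal L(g;D)$. A loss is *Lipschitz* if it is $1$-Lipschitz in its first argument.

Throughout, $\varepsilon\in(0,1]$, $n\ge2$, $d$ is fixed, and $m$ exceeds a constant depending on $d$. We write $\log$ for $\log_2$ and $A\lesssim B$ for $A=O(B)$. For $d\ge2$ we set
$$N:=\varepsilon n/\log^{d-1}m .$$

### 1.1 Our Results

All four theorems also hold when $\mathcal C_d$ is replaced by its coordinatewise monotone members, which for $d=1$ is the setting of [9]. Indeed, our upper bounds apply to every subclass of $\mathcal C_d$, and our lower bounds use only monotone comparators.

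**The Plane.** Our main result is a pair of matching bounds for $d=2$.

**Theorem 1 (Upper Bound in the Plane).** *Let $d=2$ and $N\ge2$. For every Lipschitz loss, there is an $\varepsilon$-DP algorithm for convex regression with expected excess risk $O\big(N^{-1}\log^{3/2}\min\{N,m\}\big)$.*

**Theorem 2 (Lower Bound in the Plane).** *Let $d=2$ and $N\ge2$. For the truncated absolute loss $\ell(t,y)=\min\{|t-y|,1/2\}$, every $\varepsilon$-DP algorithm for convex regression has expected excess risk $\Omega\big(N^{-1}\log^{3/2}\min\{N,m\}\big)$ on some dataset.*

The analysis in [9] loses two logarithms. The privacy budget is divided among $T$ scales, and then $T$ equal errors are added. In the plane we show that the first loss is necessary, while the second shrinks to $\sqrt T$. The reason is geometric: no single convex function can be hard to describe at all scales at once.

**The Line.** For $d=1$, the dependence on $m$ in [9, Theorem 4] can be improved exponentially, and the factors $\log(\varepsilon n)$ can be removed.

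**Theorem 3.** *Let $d=1$. For every Lipschitz loss, there is an $\varepsilon$-DP algorithm with expected excess risk $O((\log\log m)^2/\varepsilon n)$. For the $\ell_1$-loss, every $\varepsilon$-DP algorithm has expected excess risk $\Omega(\min\{1,\log\log m/\varepsilon n\})$ on some dataset.*

**Higher Dimensions.** From $d=3$ on, a rate close to $1/n$ is impossible.

**Theorem 4.** *Let $d\ge3$ and $1\le N\le m$. For every Lipschitz loss, there is an $\varepsilon$-DP algorithm with expected excess risk $O(N^{-2/d})$. For the $\ell_1$-loss, this is optimal up to a constant factor.*

The factor $\log^{d-1}m$ is a width in the sense of [9]. In logarithmic coordinates a corner of the grid becomes the poset $[\log m]^d$, and our hard instances lie on one of its antichains.

Our upper bounds concern error only. Unlike in [9], the algorithms are not claimed to run in polynomial time.

**Organization.** Section 2 collects background. Section 3 treats the line and develops the algorithm used in every dimension. Section 4 proves Theorems 1, 2 and 4. Sections 5 and 6 discuss related work and open questions.

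## 2 Background on Differential Privacy and Convex Functions

Two datasets are *neighboring* if they differ in one entry.

**Definition 5 ([8]).** An algorithm $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all neighboring $D,D'$ and all events $E$.

We use three standard properties. Privacy parameters add under adaptive composition. Changing $k$ entries changes probabilities by a factor of at most $e^{k\varepsilon}$ (*group privacy*). Adding independent Laplace noise of scale $\Delta/\varepsilon$ to a vector of $\ell_1$-sensitivity $\Delta$ is $\varepsilon$-DP.

**Convex Functions.** For a box or parallelogram $P$, let $|P|$ be its volume, $tP$ its concentric dilate, and $\|\cdot\|_P$ the supremum norm on $P$. Let $\operatorname{osc}_Pf=\sup_Pf-\inf_Pf$. If $B$ is a unit cube and $f$ is convex on $5B$, then $f$ is $O(\operatorname{osc}_{5B}f)$-Lipschitz on $3B$.

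**Fact 6 (Bronshtein [4]).** *For $\gamma\in(0,1]$, the $1$-Lipschitz convex functions $[0,1]^d\to[-1,1]$ have a $\gamma$-cover in the supremum norm of size $2^{O(\gamma^{-d/2})}$.*

## 3 DP Convex Regression on the Line

### 3.1 An Algorithm

As in [9], we halve the uncertainty about $f$ in each stage, which halves the sensitivity of the next exponential mechanism [17]. We also favor choices with short descriptions. The error then depends on the descriptions of a single function across all scales, as in generic chaining [19].

For each $\gamma$, fix a prefix-free code whose words name functions on $\mathcal X$. Let $K_f(\gamma)$ be the length of a shortest word whose function is within $\gamma$ of $f$ on $\mathcal X$. Let $\pi_j(f)$ be such a word for $\gamma=2^{-j}$. A constant number of codes can be merged at the cost of $O(1)$ bits.

**Algorithm 1.** *Input:* a class $\mathcal F$ of $[0,1]$-valued functions, a dataset $D$, and budgets with $\varepsilon_1+\dots+\varepsilon_J\le\varepsilon$.

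1. Form the tree of prefixes of the sequences $(\pi_1(f),\dots,\pi_J(f))$ for $f\in\mathcal F$. For a node $v$, let $|v|$ be the length of its last word. For each leaf $v$, fix some $f_v\in\mathcal F$ that leads to it, independently of $D$.
2. Put $\beta_j=2^{j-3}\varepsilon_j$. At leaves let $V(v)=\mathcal L^{\rm abs}(f_v;D)$. At a node $u$ of depth $j-1$ let
$$V(u)=-\beta_j^{-1}\ln\sum_{v\text{ child of }u}2^{-|v|}e^{-\beta_jV(v)}.$$
3. Descend from the root, moving from $u$ to its child $v$ with probability $2^{-|v|}e^{-\beta_j(V(v)-V(u))}$. Output $\hat f=f_v$ at the leaf reached.

**Lemma 7.** *For a Lipschitz loss, Algorithm 1 is $\varepsilon$-DP, and every $f\in\mathcal F$ satisfies*
$$\mathbb E\,\mathcal L^{\rm abs}(\hat f;D)\le\mathcal L^{\rm abs}(f;D)+8\sum_{j\le J}\frac{2^{-j}K_f(2^{-j})}{\varepsilon_j}+2^{1-J}n .$$

*Proof. Privacy.* The functions below a node $u$ of depth $j-1$ are within $2^{2-j}$ of each other on $\mathcal X$. So when one entry of $D$ is replaced, the changes of $V$ at the leaves below $u$ all lie in one interval of length $2^{3-j}$. The recursion for $V$ is monotone and commutes with adding constants. Hence the changes at $u$ and at its children lie in the same interval, and step $j$ is $\varepsilon_j$-DP.

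*Utility.* By Jensen's and Kraft's inequalities, $\mathbb E[V(v)\mid u]-V(u)\le\beta_j^{-1}\ln\sum_v2^{-|v|}\le0$. So the expected loss is at most $V(\text{root})$. Also $V(u)\le V(v)+|v|/\beta_j$ for every child $v$. Apply this along the path of $f$, whose leaf function is within $2^{1-J}$ of $f$. ∎

Given $J_0\le J$, take $\varepsilon_j=\varepsilon/(2J_0)$ for $j\le J_0$ and $\varepsilon_j=\varepsilon2^{-(j-J_0)/4}/12$ for $j>J_0$. The expected excess risk is then at most a constant times
$$\sup_f\ \frac1{\varepsilon n}\Big(J_0\sum_{j\le J_0}2^{-j}K_f(2^{-j})+\sum_{J_0<j\le J}2^{-j+(j-J_0)/4}K_f(2^{-j})\Big)+2^{-J}.\tag{1}$$

**Codes from Trees.** We use a form of tree encoding [5]. A *covering tree* is a rooted tree, possibly infinite, of intervals (if $d=1$) or parallelograms (if $d=2$). Each node $P$ has $O(1)$ children, whose union $P^+$ satisfies $P\subseteq P^+\subseteq9P$. The list of children is picked from a menu of $O(1)$ options determined by the path to $P$. The picks may depend on $f$, but the root and the menus may not. Define
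$$e(P)=\min\{\|f-q\|_{P^+}: q\text{ is a polynomial of degree at most }2\}.$$

**Lemma 8.** *There are codes for approximation on the root such that, for every $f$ that is $O(1)$ on the root and every covering tree,*
$$\sum_{j\le J}2^{-j}K_f(2^{-j})\lesssim1+\sum_{P:\,e(P)>2^{-J-1}}e(P).$$
*The same bound holds for the code lengths of any function within $2^{-J-2}$ of $f$.*

*Proof.* Assume that the right side is finite, and let $\gamma=2^{-j}$. Traverse the tree, expanding $P$ when $e(P)>\gamma/2$. Each decision and each pick takes $O(1)$ bits. At each visited node $P$, record a polynomial $\tilde q_P$ that is within $\gamma/4$, on $P$, of a best quadratic approximation $q_P$ to $f$ on $P$. The unexpanded visited nodes cover the root, and their polynomials have error at most $3\gamma/4$.

The root's polynomial takes $O(\log(2/\gamma))$ bits. Let $P'$ be a child of an expanded node $P$, and let $q$ attain $e(P)$. Then $\|q_{P'}-q\|_{P'}\le2e(P)$. By equivalence of norms on quadratics, $\|q-\tilde q_P\|_{9P}\lesssim\|q-\tilde q_P\|_P\lesssim e(P)$. So $q_{P'}-\tilde q_P$ has coefficients $O(e(P))$ in the affine coordinates of $P'$. Recording $\tilde q_{P'}$ therefore takes $O(\log(4e(P)/\gamma))$ self-delimiting bits. Finally, $\sum_{j:\,2^{-j}<2t}2^{-j}\log(4t2^j)\lesssim t$ for every $t>0$. ∎

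**Near the Boundary.** Functions in $\mathcal C_d$ can be steep near the boundary, so we use a geometric partition, as in [12]. The next lemma bounds their total oscillation on it.

**Lemma 9.** *Let $f$ be convex and $[0,1]$-valued on an open box. On each axis take $r$ closed subintervals, with every point in $O(1)$ of them. Then the $r^d$ product boxes satisfy $\sum_B\operatorname{osc}_Bf\lesssim r^{d-1}$.*

*Proof.* After splitting each family into $O(1)$ subfamilies, we may assume that its intervals are disjoint, and index them in order. Say that $t$ *cuts* $B$ if $B$ meets both $\{f\le t\}$ and $\{f>t\}$. The sum is the integral over $t\in[0,1]$ of the number of boxes cut by $t$.

Suppose $t$ cuts $B$. Pick $x\in B$ with $f(x)>t$, and let $\sigma\in\{\pm1\}^d$ be the sign vector of a subgradient at $x$. Then $f>t$ on every box whose index is that of $B$ plus a positive multiple of $\sigma$. So $B$ is the last cut box on one of $O(r^{d-1})$ directed diagonals. ∎

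Cut $(0,1)$ at the points $\frac12(3/4)^i$, $i\ge0$, and at their reflections about $\frac12$. Keep the $W$ central intervals, where $W=\Theta(\log m)$ is a power of two large enough that they cover $[1/m,1-1/m]$. Their fivefold dilates lie in $(0,1)$ and have bounded overlap.

This gives a $W\times\dots\times W$ array of *boxes* $B$. Put $o_B=\operatorname{osc}_{5B}f$. Repeatedly halving the array along all axes gives a tree of *blocks* $R$, with the boxes as leaves. Applying Lemma 9 to the dilated boxes, and to each level of this tree, gives
$$\sum_Bo_B\lesssim W^{d-1},\qquad\sum_R\operatorname{osc}_Rf\lesssim\begin{cases}\log W,&d=1,\\W^{d-1},&d\ge2.\end{cases}\tag{2}$$
The dilated boxes stay away from the boundary. So, when applying Lemma 8, we may mollify $f$ and assume it smooth.

The remaining grid points lie on lower-dimensional faces. We partition each face in the same way and apply Fact 6 to each of its boxes. This takes $O(W^{d-1}\gamma^{-(d-1)/2}+\log(2/\gamma))$ bits, which is absorbed in every bound below.

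*Proof of the upper bound in Theorem 3.* Continue the tree of blocks by bisecting each box indefinitely. Since $e(P)\le|P|\int_Pf''$, the nodes $i$ levels below a box $B$ have total error $O(2^{-i}o_B)$. By (2) and Lemma 8, $\sum_{j\le J_0}2^{-j}K_f(2^{-j})\lesssim\log W$ for every $J_0$. Applying Fact 6 to each box also gives $K_f(\gamma)\lesssim W\gamma^{-1/2}$. With $J_0=2\log W$ and $J=J_0+\lceil\log n\rceil$, expression (1) is $O(\log^2W/\varepsilon n)$. ∎

### 3.2 A Nearly Matching Lower Bound

Our comparators, here and below, are non-increasing. Reflecting the grid makes them non-decreasing.

*Proof of the lower bound in Theorem 3.* We use a packing argument [13]. Let $I=\lfloor\log_4m\rfloor$, let $t_i=4^i/m$ for $i\in[I]$, and let $k=\min\{\lfloor n/2\rfloor,\lfloor\ln(I/2)/(2\varepsilon)\rfloor\}$. The dataset $D_i$ has $k$ copies each of $(t_i/4,3/4)$ and $(t_i,0)$, and its other entries are $(0,1)$. The function $(1-x/t_i)_+$ fits it exactly.

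Let $E_i$ be the event that $f(t_i/4)>3/8>f(t_i)$. For convex $f$ these events are disjoint, since $\{f<3/8\}$ is an interval. So some $E_i$ has probability at most $1/I$ on input $D_1$. On input $D_i$ it then has probability at most $e^{2k\varepsilon}/I\le1/2$. Outside $E_i$, the excess risk on $D_i$ is at least $3k/(8n)$. ∎

## 4 DP Convex Regression in the Plane

### 4.1 An Algorithm

Fact 6 bounds the sum in Lemma 8 by $O(J)$ for a single box. We improve this to $O(\sqrt J)$. Where the averaged Hessian is bounded, the gain comes from orthogonality between scales. Where it is large, it is usually close to rank one. There we cut the domain into thin rectangles, rescale them, and start again.

**Lemma 10.** *Let $u$ be smooth on an axis-parallel square $Q$ of side $s$. There is an affine function $\bar u$ with*
$$u(x)-\bar u(x)=\int_Q\langle\Gamma(x,y),\nabla^2u(y)\rangle\,dy .$$
*Here $|\Gamma|\lesssim1$, and $\Gamma(x,\cdot)$ is $O(1/s)$-Lipschitz on each of the four rectangles cut out by the axis-parallel lines through $x$. If $u$ is convex, then $\|u-\bar u\|_Q+s\|\nabla(u-\bar u)\|_{\frac23Q}\lesssim\int_Q\Delta u$.*

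*Proof.* By scaling, take $Q=[0,1]^2$. In one variable, $g(x)-\int g=\int k(x,y)g'(y)\,dy$ with $k(x,y)=y-\mathbf 1[y>x]$. Let $u_i(x_i)$ be the average of $u$ over the other variable. Applying the identity in both variables gives
$$u(x)-u_1(x_1)-u_2(x_2)+\int_Qu=\int_Qk(x_1,y_1)k(x_2,y_2)\,\partial_{12}u(y)\,dy .$$
Moreover, $u_i$ minus its linear interpolant equals $\int_Q(x_iy_i-\min\{x_i,y_i\})\,\partial_{ii}u(y)\,dy$. This proves the formula. For convex $u$ we have $|\nabla^2u|\le\Delta u$, which bounds $u-\bar u$. Convexity then bounds its gradient on $\frac23Q$. ∎

For a parallelogram $P$ with side vectors $v_1,v_2$, define its *mass*
$$M(P)=\frac1{|P|}\int_{3P}\big(v_1^\top\nabla^2f\,v_1+v_2^\top\nabla^2f\,v_2\big).$$
The mass is invariant under affine changes of variable. For a square it equals $\int_{3P}\Delta f$.

**Lemma 11.** *There are fixed menus with the following property. If $f$ is smooth and convex on a neighborhood of $3P$, then some covering tree rooted at $P$ satisfies, for all $\eta\in(0,1/2]$,*
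$$\sum_{Q:\,e(Q)>\eta M(P)}e(Q)\lesssim M(P)\sqrt{\log(1/\eta)} .$$

*Proof.* We build one *generation* of the tree, whose nodes satisfy the stated bound. Directly below it lie *successors* $P'$ with $3P'\subseteq3P$ and
$$\sum_{P'}M(P')\le M(P)/2.\tag{3}$$
Repeating the construction at each successor and summing a geometric series then proves the lemma.

If $M(P)=0$, then $f$ is affine, and we simply quarter $P$ indefinitely. Otherwise normalize so that $P$ is a unit square and $M(P)=1$. We use a large integer $k$ and a much larger number $\lambda$. Implicit constants in Steps 1–3 depend on neither.

**Step 1: Stopping squares.** Let $\nu(E)=\int_{E\cap3P}\Delta f$. The *stopping squares* are the maximal dyadic squares $S\subseteq P$ with $\nu(9S)>\lambda|S|$. Dyadic squares not contained in any stopping square are *free*. The children of a free square are its four quarters.

A stopping square $S$ has side $s<\lambda^{-1/2}$. The ninefold dilate of its parent contains $17S$, so
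$$\nu(17S)\le4\lambda|S|.\tag{4}$$

We use the following consequence of the Vitali covering lemma. Let $t\ge1$, and let $\mu$ be a finite measure. If each member $S$ of a family of stopping squares has $\mu(tS)\ge\theta|S|$, then the family has total area $O(t^2\mu(\mathbb R^2)/\theta)$. In particular, all stopping squares together have area $O(1/\lambda)$.

Call a stopping square *flat* if $\int_{9S}\partial_{\omega\omega}f\le\lambda|S|/k^2$ for some unit vector $\omega$, and *round* otherwise.

**Step 2: Flat squares lose mass when sliced.** The matrix $\int_{9S}\nabla^2f$ is positive semidefinite with norm at most $4\lambda|S|$. So after rounding the angle of $\omega$ to a multiple of $\pi/k$, we still have $\int_{9S}\partial_{\omega\omega}f\lesssim\lambda|S|/k^2$.

Take the square of side $2s$ that is concentric with $S$ and has a side parallel to $\omega$. It contains $S$. Cut it into $k$ rectangles of size $2s\times2s/k$, with long sides parallel to $\omega$. These rectangles $P'$ are the children of $S$, and they are successors.

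The sets $3P'$ lie in $9S$ and cover almost every point at most three times. Hence
$$\sum_{P'}M(P')\le3\int_{9S}\big(k\,\partial_{\omega\omega}f+k^{-1}\Delta f\big)\lesssim\lambda|S|/k .$$
Summed over all flat squares, this mass is $O(1/k)$.

**Step 3: Round squares are rare.** Each round square $S$ is itself a successor, with $M(S)\le4\lambda|S|$. Let $x_S$ be its center, and let $\bar f$ be the affine function from Lemma 10 on $17S$. Put
$$g(x)=\frac{(f-\bar f)(x_S+sx)}{\lambda s^2},\qquad U=[-\tfrac92,\tfrac92]^2 .$$
By (4), both $g$ and $\nabla g$ are $O(1)$ on $U$.

Roundness says that $\int_U\partial_{\omega\omega}g>k^{-2}$ for every unit $\omega$. So $\partial_\omega g$ increases by $\Omega(k^{-2})$ along some chord of $U$. The convex hull of $\nabla g(U)$ therefore has width $\Omega(k^{-2})$ in every direction. It thus contains a disc of radius $2\rho$ with $\rho=\Theta(k^{-2})$, because the inradius of a planar convex set is at least a third of its minimal width.

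Let $p$ lie in the concentric disc of radius $\rho$. By convexity,
$$g(x)\ge\max_{y\in U}\big(g(y)+\langle\nabla g(y),x-y\rangle\big)\ge\langle p,x\rangle+\rho|x|-O(1).$$
So for a suitable $t=O(k^2)$, the function $g-\langle p,\cdot\rangle$ is larger on the circle $|x|=t/2$ than at $0$. Here $tS\subseteq2P$, because $\lambda$ is large in terms of $k$. The function therefore has a minimum inside the circle, where $\nabla g=p$.

Consequently $\nabla f(tS)$ contains a disc of radius $\rho\lambda s$. Consider the Monge–Ampère measure on $2P$, given by $\mu(E)=|\nabla f(E)|=\int_E\det\nabla^2f$. We have shown that $\mu(tS)\gtrsim\lambda^2|S|/k^4$, while $\mu(2P)\lesssim1$ by Lemma 10. By the covering bound in Step 1, the round squares have total area $O(k^8/\lambda^2)$, and hence total mass $O(k^8/\lambda)$.

Now fix $k$, and then $\lambda$, as absolute constants for which (3) holds. Each menu has $k+1$ options: quartering, or slicing in one of $k$ directions in the node's own coordinates.

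**Step 4: The errors within a generation.** The generation consists of the free squares and the flat squares. By Lemma 10 and (4), each of them has $e(Q)\lesssim|Q|$. So the flat squares contribute $O(1)$. We claim that
$$\sum_{Q\text{ free}}e(Q)^2/|Q|\lesssim1.\tag{5}$$

Let $A_R$ be the average of $\nabla^2f$ over $R$. Define
$$D_R=\begin{cases}\sum_{R'\text{ quarter of }R}(A_{R'}-A_R)\mathbf 1_{R'},&R\text{ free},\\(\nabla^2f-A_R)\mathbf 1_R,&R\text{ stopping},\end{cases}\qquad\delta_R=\int|D_R| .$$
Each $D_R$ has mean zero. For free $R$, these functions are orthogonal and their partial sums by depth are $O(\lambda)$. For stopping $R$, we have $\delta_R\lesssim\lambda|R|$. Together these facts give $\sum_R\delta_R^2/|R|\lesssim1$.

On a free square $Q$ we have $\nabla^2f-A_Q=\sum_{R\subseteq Q}D_R$ in $L^1$. Apply Lemma 10 to $f(x)-\frac12x^\top A_Qx$ at a point $x\in Q$, and consider the squares $R$ lying $j$ levels below $Q$. At most $O(2^j)$ of them meet the two lines through $x$, and each of these contributes $O(\delta_R)$. Each of the at most $4^j$ others contributes $O(2^{-j}\delta_R)$, since $D_R$ has mean zero.

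Let $E_j(Q)$ be the sum of $\delta_R^2$ over that level. Two applications of Cauchy–Schwarz give
$$e(Q)\lesssim\sum_{j\ge0}2^{j/2}E_j(Q)^{1/2},\qquad e(Q)^2\lesssim\sum_{j\ge0}2^{3j/2}E_j(Q).$$
Since $|Q|=4^j|R|$, the left side of (5) is at most a constant times $\sum_j2^{-j/2}\sum_R\delta_R^2/|R|\lesssim1$.

Free squares with $e(Q)>\eta$ occur only in the first $O(\log(1/\eta))$ levels, so their areas sum to $O(\log(1/\eta))$. By (5) and Cauchy–Schwarz, their errors sum to $O(\sqrt{\log(1/\eta)})$. ∎

*Proof of Theorem 1.* In the tree of blocks, attach the tree of Lemma 11 to each box $B$. Since $M(B)\lesssim o_B\le1$, Lemma 8 and (2) give
$$\sum_{j\le J_0}2^{-j}K_f(2^{-j})\lesssim W+\sqrt{J_0}\sum_Bo_B\lesssim W\sqrt{J_0}.$$
Take $J=\lceil\log N\rceil$ and $J_0=\min\{J,\lceil4\log m\rceil\}$. Listing all values on the grid shows that $K_f(2^{-j})\lesssim m^2j$, so the second sum in (1) is $O(1)$. The excess risk is therefore $O(WJ_0^{3/2}/\varepsilon n+1/N)$. ∎

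### 4.2 A Matching Lower Bound

**An Antichain of Cells.** This part of the construction works for all $d\ge2$. Let $h=\lfloor\frac18\log m\rfloor$ and $r=2^{-h-2}$. With $G(x)=(x_1\cdots x_d)^{1/d}$, define
$$f_0(x)=\tfrac14e^{-G(x)/r}.$$
This function is non-increasing, and it is convex because $G$ is concave.

For $i\in\{-h,\dots,h\}^d$ with $\sum_ji_j=0$, call $\prod_j[r2^{i_j},r2^{i_j+1}]$ a *cell*. There are $w=\Theta(\log^{d-1}m)$ cells, with disjoint interiors. Within a cell, we measure lengths, areas and derivatives in the coordinates $z_j=x_j/(r2^{i_j})$. The cell becomes $[1,2]^d$, and the grid spacing is at most $4m^{-3/4}$. The domain contains $[0,4]^d$, so every $f\in\mathcal C_d$ is $O(1)$-Lipschitz on the cell.

In every cell, $f_0=\frac14e^{-G(z)}$. Its partial derivatives are negative. Its Hessian $\frac14e^{-G}(\nabla G\nabla G^\top-\nabla^2G)$ is positive definite, since the kernel of $\nabla^2G$ is spanned by $z$ and $\langle\nabla G,z\rangle>0$. So there is a constant $c_0>0$ with the following property.

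> (★) For each cell, add to $f_0$ a $C^2$ function that vanishes outside the cell and has Hessian norm at most $c_0$. The result is convex, non-increasing and $[0,\frac12]$-valued.

**Lemma 12.** *Let $d\ge2$ and $1\le N\le m$. For the $\ell_1$-loss and for the truncated absolute loss, every $\varepsilon$-DP algorithm has expected excess risk $\Omega(N^{-2/d})$ on some dataset.*

*Proof.* Divide each cell into $q^d$ cubes, where $q=\lceil N^{1/d}\rceil$, and choose a grid point in the central half of each cube. This gives $\Omega(\varepsilon n)$ points. Place a smooth bump in each cube. By (★), every choice of values $f_0(x)\pm\gamma$ at these points is realizable, for some $\gamma=\Theta(q^{-2})$.

Choose the signs at random. Use as many of the points as fit in the dataset, with $\lceil1/\varepsilon\rceil$ copies each. They fill $\Omega(n)$ entries, and we pad with $(0,f_0(0))$. The optimal loss is zero. By group privacy, the output misses each sign with probability at least $1/(1+e^2)$. A miss costs at least $\gamma$ per copy. ∎

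From now on $d=2$. To gain the factor $\log^{3/2}$, we superpose bumps on $T$ scales. Convexity allows relative amplitude about $T^{-1/2}$ on each scale. Privacy forces an error of about $T/\varepsilon$ in the data's correlation with a typical bump. The product over $T$ scales is $T^{3/2}/\varepsilon$ per cell.

Let $\tau$ be a small absolute constant, to be fixed later. Let $b$ be an even integer that is large in terms of $\tau$. Let
$$T=\lfloor c\log\min\{N,m\}\rfloor,$$
where $c>0$ is so small that all quantities written $b^{O(T)}$ below are at most $\min\{N,m\}^{1/2}$. By Lemma 12, we may assume that $T$ exceeds any given constant. Until the last line of the proof, implicit constants do not depend on $\tau$ or $b$.

**A Hard Family of Queries.** Subdivide each cell recursively into $b\times b$ squares. Let $\mathcal Q$ be the set of squares of depths $0,\dots,T-1$ in all cells. A *random square* is a square $Q\in\mathcal Q$ drawn with probability $|Q|/(wT)$. Fix one grid point, called a *site*, in the interior of each square of depth $T$.

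Let $\psi(z)=z_1^4(1-z_1)^3z_2^3(1-z_2)^3$ on $[0,1]^2$, and let $\psi=0$ elsewhere. This function is log-concave and $C^2$, and its Hessian is Lipschitz with integral zero. Its integral over the right half of the square exceeds that over the left half by a constant $\kappa\in(0,1)$. Let $\psi_Q$ be $\psi$ with its domain translated and dilated to $Q$. For a vector $\sigma$ of signs indexed by the sites, define
$$F_Q(\sigma)=\sum_x\sigma_x\psi_Q(x).$$

The next lemma adapts the argument of Harrison and Leeman [14] for locating a flipped bit; see also [2, 10]. Put $\alpha=\kappa^2/64$.

**Lemma 13.** *Let an algorithm be $\varepsilon_0$-DP with respect to flipping one sign of $\sigma$. Suppose that, for every $\sigma$, its output $\hat F$ satisfies $\Pr[|\hat F_Q-F_Q(\sigma)|>\alpha]\le\alpha$ for a random square $Q$. Then $\varepsilon_0\ge\alpha T$.*

*Proof.* Draw $\sigma$ and a site $x$ uniformly and independently, and let $\sigma'$ be $\sigma$ flipped at $x$. Let $\chi_Q(x)$ be $1$ on the right half of $Q$ and $-1$ on the left half. Consider
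$$Y=\sum_{Q\ni x}\chi_Q(x)\min\{1,|\hat F_Q-F_Q(\sigma')|/2\}.$$

Suppose first that the input is $\sigma$. We have $|F_Q(\sigma)-F_Q(\sigma')|/2=\psi_Q(x)$, and the average of $\chi_Q\psi_Q$ over the sites in $Q$ is $\kappa\pm O(1/b)$. Hence $\mathbb EY\ge(\kappa-O(1/b)-2\alpha)T\ge\kappa T/2$. As $Y\le T$, we get $\Pr[Y\ge\kappa T/4]\ge\kappa/4$.

Suppose instead that the input is $\sigma'$. Then $x$ is independent of $(\sigma',\hat F)$. Revealing the squares containing $x$ from the top down makes $Y$ a sum of $T$ martingale differences bounded by $1$. By Azuma's inequality, $\Pr[Y\ge\kappa T/4]\le e^{-2\alpha T}$.

Privacy gives $\kappa/4\le e^{\varepsilon_0-2\alpha T}$, and $T$ is large. ∎

**A Family of Convex Functions.** Call $R\in\mathcal Q$ *good* if $\psi_Q\ge b^{-j}$ throughout $R$ whenever $Q$ is the ancestor of $R$ that lies $j\ge1$ levels above it. On the unit square, $\psi$ is at least a constant times the seventh power of the distance to the boundary. So a random square fails to be good with probability $O(\sum_{j\ge1}b^{-j/7})\le\tau/2$.

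A *pattern* is a vector $\xi\in\{-1,0,1\}^{\mathcal Q}$ supported on good squares. Put
$$g_\xi=a\sum_Q\xi_Q|Q|\psi_Q,\qquad a=c_1\sqrt{\tau/T},$$
where $c_1$ is a small absolute constant. Every $g_\xi$ is $O(1)$-Lipschitz on each cell. The next lemma uses the stopping argument of Ajtai, Komlós and Tusnády [1].

**Lemma 14.** *For every $\xi^*\in\{\pm1\}^{\mathcal Q}$, there is a pattern $\xi$ with $\xi_Q\in\{0,\xi_Q^*\}$ such that $|\nabla^2g_\xi|\le c_0$, and $\Pr[\xi_Q=0]\le\tau$ for a random square $Q$.*

*Proof.* Work in one cell. Let $H_t$ be the Hessian of $\sum\xi_Q^*|Q|\psi_Q$, summed over good squares of depth less than $t$. Let $\bar H_t$ be its average over squares of depth $t$. Each bump has a Hessian of mean zero, so $(\bar H_t)$ is a martingale starting at $0$. Since $\nabla^2\psi$ is Lipschitz, $|H_t-\bar H_t|\lesssim\sum_jb^{-j}\lesssim1$. So the martingale has increments $O(1)$.

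By Doob's inequality, there is a threshold $\theta=O(\sqrt{T/\tau})$ that $\max_t|\bar H_t|$ exceeds on an area of at most $\tau/2$. Set $\xi_Q=\xi_Q^*$ if $Q$ is good and $|\bar H_t|\le\theta$ on $Q$ for all $t\le\operatorname{depth}(Q)$. Otherwise set $\xi_Q=0$. At each point, $\nabla^2g_\xi=aH_t$, where $t$ is the first time that the threshold is exceeded, or $T$ if there is none. Hence $|\nabla^2g_\xi|\le a(\theta+O(1))\le c_0$. ∎

An algorithm need not output a function of the form $f_0+g_\xi$. However, this form can be enforced one point at a time.

**Lemma 15.** *Let $u$ be continuous on a cell. Suppose that each $u(z)$ is within $\eta$ of the set $\{g_\xi(z):\xi\text{ a pattern}\}$. Then a single pattern $\xi$ satisfies $|u-g_\xi|\le9^T\eta$ on the whole cell.*

*Proof.* We fix $\xi$ one depth at a time. Let $u_t$ be $u$ minus the terms already fixed at depths less than $t$. We maintain that each $u_t(z)$ is within $\eta_t=9^t\eta$ of the value at $z$ of some pattern supported on depths at least $t$.

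Let $Q$ be a good square of depth $t$, and put $p=a|Q|\psi_Q$. A good square $R$ lying $j$ levels below $Q$ has $|R|\psi_R\le b^{-j}|Q|\psi_Q$. So the deeper terms of any pattern total at most $p/4$ in absolute value on $Q$.

On the set $\{p>4\eta_t\}$, the ratio $u_t/p$ is therefore at distance less than $1/2$ from the $Q$-entry of the approximating pattern. This set is convex and the ratio is continuous, so that entry is the same throughout the set. Take it as $\xi_Q$, or take $\xi_Q=0$ if the set is empty. Elsewhere in $Q$, this choice adds error at most $2p\le8\eta_t$. ∎

**From Queries to Datasets.** We now use the truncated absolute loss.

**Lemma 16.** *For every $\sigma$ and every $y\in[-2b^{2T},2b^{2T}]^{\mathcal Q}$, there is a dataset $D(\sigma,y)$ of size at most $w\,b^{O(T)}$, in which flipping one sign changes one entry. There is also a map $f\mapsto\xi(f)$ from $\mathcal C_2$ to patterns, independent of $\sigma$, such that*
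$$\mathcal L^{\rm abs}(f;D)-\mathcal L^{\rm abs}(f_0+g_{\xi^\circ};D)\ge a\sum_Q|Q|\big(\xi_Q^\circ-\xi_Q(f)\big)\big(F_Q(\sigma)-y_Q\big)-O(w)$$
*for all $f\in\mathcal C_2$ and all patterns $\xi^\circ$ with $|\nabla^2g_{\xi^\circ}|\le c_0$.*

*Proof.* We treat one cell; the lemma follows by summing over cells.

*A linear objective.* All deeper bumps vanish at the center of a square $Q$, because $b$ is even. Solving from the top down therefore gives $a|Q|\xi_Q=\varphi_Q(g_\xi)$, where $\varphi_Q$ is a fixed combination of evaluations at centers. Its coefficients have total absolute value $2^{O(T)}$. Put
$$\Lambda(u)=\sum_x\sigma_xu(x)-\sum_Qy_Q\varphi_Q(u),\qquad\text{so that}\qquad\Lambda(g_\xi)=a\sum_Q|Q|\xi_Q\big(F_Q(\sigma)-y_Q\big).$$
The total absolute coefficient of $\Lambda$ is at most some $Z=b^{O(T)}$ that does not depend on $\sigma$ or $y$.

*A penalty.* Let $\rho=9^{-T}/Z$. Let $\mathcal N$ be a $\rho$-net of the cell consisting of $O(\rho^{-2})$ grid points. Obtain $\tilde\Lambda$ from $\Lambda$ by moving each center to a nearest net point. This changes its value on $O(1)$-Lipschitz functions by $O(1)$. Define
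$$\eta(f)=\sum_{x\in\mathcal N}\min_\xi|f(x)-f_0(x)-g_\xi(x)|,\qquad\Phi(f)=-\tilde\Lambda(f-f_0)+9^TZ\,\eta(f).$$
By the Lipschitz bounds, Lemma 15 applies to $f-f_0$ with error $\eta(f)+O(\rho)$. Let $\xi(f)$ be the resulting pattern. Then
$$\Phi(f)\ge-\Lambda(g_{\xi(f)})-O(1),\qquad\Phi(f_0+g_{\xi^\circ})\le-\Lambda(g_{\xi^\circ})+O(1).\tag{6}$$

*Realizing $\Phi$ by data.* Up to a constant, $\Phi$ is a sum of terms $-\sigma_xf(x)$ at the sites and terms $\phi_x(f(x))$ at the net points. Each $\phi_x$ is independent of $\sigma$ and is $L$-Lipschitz, for an integer $L=b^{O(T)}$.

For $t,v\in[0,\frac12]$ we have
$$\ell(t,v+\tfrac12)=\tfrac12-(t-v)_+,\qquad\ell(t,0)+\ell(t,v)+\ell(t,v+\tfrac12)=\tfrac12+v+(t-v)_+ .$$
So at most three labels produce either of $\pm(t-v)_+$, up to a constant. On $[0,\frac12]$, approximate $\phi_x$ within $1/|\mathcal N|$ by a piecewise linear function with slopes $\pm L$ and $O(L|\mathcal N|)$ pieces. Up to a constant, this function is the total loss of $n_x=O(L^2|\mathcal N|)$ labels placed at $x$. At a site $x$, use the label $\frac12$ if $\sigma_x=1$ and the label $0$ otherwise.

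It remains to handle values above $\frac12$. The pair of labels $\{0,\frac12\}$ has total loss $\frac12+(t-\frac12)_+$ on $[0,1]$. Add $n_x+L$ such pairs at each net point, and one at each site. Then, up to a common additive constant, $\mathcal L^{\rm abs}\ge\Phi-1$ for all $f$, and $\mathcal L^{\rm abs}\le\Phi+1$ for all $[0,\frac12]$-valued $f$. Combine this with (6) and (★). ∎

*Proof of Theorem 2.* Choose a constant integer $I$ such that a Laplace variable of scale $8/\alpha$ exceeds $I\alpha/2$ in absolute value with probability at most $\alpha/2$. Put
$$k=\Big\lfloor\frac{\alpha T}{4(2I+1)\varepsilon}\Big\rfloor .$$
By the choice of $T$, $k$ copies of any $D(\sigma,y)$ have at most $n$ entries in total.

Suppose that an $\varepsilon$-DP algorithm $\mathcal M$ has expected excess risk at most $\tau kawT/n$ on every dataset. We use it to estimate the queries $F_Q(\sigma)$ as follows.

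1. Add Laplace noise of scale $8/\alpha$ to each $F_Q(\sigma)$, and clip to $[-b^{2T},b^{2T}]$. Call the result $\tilde F_Q$.
2. For $i=-I,\dots,I$, put $y^i_Q=\tilde F_Q+i\alpha/2$. Run $\mathcal M$ on $k$ copies of $D(\sigma,y^i)$, padded with $(0,f_0(0))$. Let $\xi^i$ be the pattern of its output.
3. Output $\hat F_Q=y_Q^i$ for the largest $i$ with $\xi^i_Q=1$, or for $i=-I$ if there is none.

*Privacy.* The vector $F(\sigma)$ has $\ell_1$-sensitivity at most $2T$. So the procedure is $\varepsilon_0$-DP with $\varepsilon_0\le\alpha T/4+(2I+1)k\varepsilon\le\alpha T/2$.

*Accuracy.* Fix $i$, and put $U_Q=F_Q(\sigma)-y_Q^i$. Then $\mathbb EU_Q^2=O(1)$. Let $\xi^\circ$ be the pattern that Lemma 14 gives for the signs of $U$. By (★), $f_0+g_{\xi^\circ}$ is a valid comparator, and it has zero loss on the padding. For a random square $Q$, Lemma 16 and Cauchy–Schwarz give
$$\mathbb E\big[|U_Q|-\xi_Q^iU_Q\big]\le\mathbb E\big[|U_Q|\mathbf 1[\xi^\circ_Q=0]\big]+\tau+O\big(1/(aT)\big)=O(\sqrt\tau),$$
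where the last step uses that $T$ is large.

Say that run $i$ *errs* at $Q$ if $|U_Q|\ge\alpha/2$ and $\xi_Q^i\ne\operatorname{sign}U_Q$. The quantity $|U_Q|-\xi^i_QU_Q$ is nonnegative, and it is at least $\alpha/2$ when the run errs. Since $\alpha$ and $I$ are absolute constants, we can fix $\tau$ so that the probability that some run errs at $Q$ is at most $\alpha/2$.

If no run errs at $Q$ and $|\tilde F_Q-F_Q(\sigma)|\le I\alpha/2$, then $|\hat F_Q-F_Q(\sigma)|\le\alpha$. This happens with probability at least $1-\alpha$, which contradicts Lemma 13.

So on some dataset the expected excess risk exceeds $\tau kawT/n=\Omega(wT^{3/2}/\varepsilon n)=\Omega(T^{3/2}/N)$. ∎

### 4.3 Extensions

*Proof of Theorem 4.* The lower bound is Lemma 12.

For the upper bound, traverse the tree of blocks, expanding a block when its oscillation exceeds $\gamma/2$. By (2), this visits $O(W^{d-1}/\gamma)$ blocks. At each, record one value of $f$ to accuracy $\gamma/2$, using $O(\log(2/\gamma))$ bits. On each box $B$ with oscillation above $\gamma/2$, describe the remainder by Fact 6, using $O((o_B/\gamma)^{d/2})$ bits. Since $d\ge3$ and $o_B\le1$, (2) gives $K_f(\gamma)\lesssim W^{d-1}\gamma^{-d/2}$.

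Apply Lemma 7 with $\varepsilon_j=\varepsilon2^{(j-J)/4}/7$. The excess risk is $O(2^{J(d/2-1)}/N+2^{-J})$, and we take $2^J=\Theta(N^{2/d})$. ∎

**Lipschitz Functions.** For $1$-Lipschitz members of $\mathcal C_2$, no grid is needed. With data anywhere in $[0,1]^2$ and $\varepsilon n\ge2$, the same proofs give the optimal rate $\Theta(\log^{3/2}(\varepsilon n)/\varepsilon n)$. For the upper bound, extend $f$ to a $1$-Lipschitz convex function on the plane, and apply Lemma 11 with the square as the root. For the lower bound, treat the whole square as a single cell.

## 5 Additional Related Work

The closest work is [9], from which we take the problem and the idea of shrinking the sensitivity stage by stage. Lemma 12 parallels its antichain lower bound. Golowich [11] gives a sufficient condition for a real-valued class to be learnable under approximate DP.

The exponent $3/2$ also occurs in private query release. Boedihardjo, Strohmer and Vershynin [3] obtain it as an upper bound for Lipschitz queries on an interval. Tight lower bounds for private prefix sums were proved by Bairaktari, Dahl and Larsen [2] and by Harrison and Leeman [14]; both are related to a tree decoder from [10]. Those bounds concern algorithms that answer queries, whereas a regression algorithm returns only one near-minimizer. Lemmas 14–16 supply the reduction between the two tasks.

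The entropy of convex functions is studied in [4, 12]. For non-private convex least squares, a recent preprint [20] identifies a sharp factor $\sqrt{\log n}$ in dimension four, which is critical for that problem. Inequality (5) is a square-function estimate of the kind introduced by Dorronsoro [7]. Restarting at stopping squares follows the pattern of corona decompositions [6], and our good squares are modeled on the good cubes of [18].

## 6 Conclusions

We determined the optimal excess risk of pure-DP convex regression, in the worst case over Lipschitz losses, in the plane and on sufficiently fine grids in all higher dimensions. On the line, our bounds still differ by a factor of $\log\log m$.

Theorem 2 uses a non-convex loss, and it uses that the output is convex. We do not know whether the factor $\log^{3/2}N$ is needed for the $\ell_1$- or $\ell_2^2$-loss. It is also open whether these rates can be attained in polynomial time.
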